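\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Mixing in Transport Networks:\\ The Transition from Paths to Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The networks built by fungi and slime molds mix their contents as well as transporting them. Mentus and Roper modeled the competition between mixing and dissipation for one source and one sink, and showed that optimal networks approach paths as the material cost exponent $\gamma$ tends to zero. We prove that loops vanish altogether at a positive value of $\gamma$, and we find this value asymptotically. Suppose that dissipation is weighted so that the best path has $m$ nodes. On every graph that contains such a path, all optimal networks are exactly paths when $\gamma<\gamma_c(m)$, where $\gamma_c(m)>0$ and
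\[
\gamma_c(m)=\frac{2\log\log m+1-\log 2+o(1)}{\log m}\qquad(m\to\infty).
\]
Both terms are sharp: above this threshold, to the stated accuracy, every optimal network on an $n\times n$ triangular grid with $3n\le m\le n^2$ has a loop. On these grids, for fixed $\gamma\in(0,1)$ and large $m$, we also show that the division of the flow, measured by an entropy, is concentrated at distances of order $m^\theta$ along the flow from the source, with an explicit exponent $\theta(\gamma)<1$.
\end{abstract}

\section{Introduction}

The idea that the shape of a biological transport network balances friction against upkeep goes back to Murray \cite{Murray}. In its modern form, an edge of conductance $\kappa$ costs $\kappa^\gamma$, and a fixed budget is shared among the edges. When $\gamma<1$ and the sources are steady, the networks that dissipate least have no loops \cite{Banavar,Bohn,ChangRoper,Durand}. Loops can return under damage or fluctuating loads \cite{Corson,Katifori}, sometimes discontinuously \cite{Kaiser}, or when every pair of nodes must be served \cite{Tovar}.

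Fungi and slime molds also use their flows to disperse nuclei and chemical cues \cite{Alim,RoperNuclear}. Mentus and Roper \cite{MR} measured this function by a mixing entropy $H$, and studied the networks that minimize $-H+cD$, where $D$ is the dissipation. With one source and one sink, their simulations on a $5\times5$ triangular grid gave paths at $\gamma=0.45$ and loopy fans near the source at larger $\gamma$. Their main theorem \cite[Theorem 6.1]{MR}, the closest earlier result that we know of, concerns the limit $\gamma\to0$. It says that the strongly perfused part of an optimal network is then a path, provided that $c$ stays away from the values at which the best path changes length. They left three questions open.

\smallskip
1. Do the weak edges really disappear at a positive value of $\gamma$?

2. What is optimal at the values of $c$ where two path lengths tie?

3. Why do fans form near the source, and how large are they?
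\smallskip

Our main result, Theorem \ref{thm:main}, answers the first two. If the best path has $m$ nodes, then below a positive threshold $\gamma_c(m)$, which does not depend on the graph, the only optimal networks are uniform paths. This includes the ties. For large $m$ the threshold lies at $m^\gamma\sim\frac e2\log^2m$, and triangular grids show that it cannot be raised. In particular, no fixed $\gamma>0$ makes paths optimal on all grids. Theorem \ref{thm:fan} addresses the third question on large triangular grids, by locating the part of an optimal network where the flow is substantially divided.

Section \ref{sec:model} recalls the model. In Section \ref{sec:bounds} we bound the mixing and the dissipation of an arbitrary network, and in Section \ref{sec:loops} we build two loopy networks that outperform paths. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:fan} treats fixed $\gamma$.

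\section{Mathematical model and mixing entropy}\label{sec:model}

\subsection{Flows and signals}

We use the model of \cite{MR}. The \textbf{ambient network} $G$ is a finite simple graph, not necessarily planar, with a source and a sink. Fix $0<\gamma<1$. A \textbf{network} is a choice of conductances $\kappa_e\ge0$ that connects the source to the sink and satisfies $\sum_e\kappa_e^\gamma=1$. Other budgets only rescale the weight $c$ below \cite[Section 2.7]{MR}.

A unit flow from source to sink determines pressures $p_v$ and edge flows $q_{uv}=\kappa_{uv}(p_u-p_v)$. The dissipation is
\[
D=\sum_e q_e^2/\kappa_e=p_{\rm source}-p_{\rm sink}.
\]
We orient edges along the flow, and omit from all sums the edges and nodes that carry no flow. The remaining graph is acyclic as a directed graph. The network is \textbf{loopy} if this graph is not a single path. Let $f_v\le1$ be the total flow through $v$, so that $f_v=1$ at the source and the sink.

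A signal moves from $u$ to $v$ with probability $T_{uv}=q_{uv}/f_u$. Let $P_{uv}$ be the probability that a signal released at $u$ ever visits $v$, with $P_{vv}=1$. The \textbf{mixing entropy} is
\[
H=\sum_v f_vH_v,\qquad H_v=-\sum_u\mathcal P_v(u)\log\mathcal P_v(u),\qquad
\mathcal P_v(u)=\frac{f_uP_{uv}}{\sum_wf_wP_{wv}}.
\]
A flow on $N$ nodes has $H\le\log N!$, with equality only for a path through all $N$ nodes \cite[Theorem 5.2]{MR}. Given $c>0$, a network is \textbf{optimal} if it minimizes $\Theta=-H+cD$. Optimal networks exist \cite[Section 2.6]{MR}.

Let $X_1,X_2,\dots$ be the trajectory of a signal released at the source, stopped at the sink. It visits $v$ with probability $f_v$ and uses $e$ with probability $q_e$. Its expected number of edges is $\ell=\sum_eq_e$. We write
\[
x_i=\log(1/f_{X_i}),
\]
and set $x_i=0$ once the trajectory has ended. Thus $x_i$ measures how divided the flow is at step $i$.

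\subsection{Optimization over paths}

Put
\[
r=1+\frac1\gamma>2,\qquad \sigma=\frac1r=\frac{\gamma}{1+\gamma}.
\]
The length of a path is its number of nodes. We write $\tau_m$ for any source--sink path of length $m$ with equal conductances on its edges and zero conductance elsewhere. It has $H=\log m!$ and $D=(m-1)^r$. Define
\[
\vartheta(j)=-\log(j+1)!+cj^r,\qquad c_j=\frac{\log(j+1)}{j^r-(j-1)^r},\qquad I_m=[c_m,c_{m-1}].
\]
Then $\Theta(\tau_m)=\vartheta(m-1)$, and $c_m$ is the crossover value called $c_{m+1,m}$ in \cite{MR}. The $c_j$ decrease strictly. Indeed $\log(j+1)/j$ decreases, while the denominator $r\int_0^1(j-1+z)^{r-1}dz$ grows by a factor of at least $(j+1)/j$ at each step. Also $\vartheta(j)-\vartheta(j-1)$ has the sign of $c-c_j$. So for $c\in I_m$ the minimum of $\vartheta$ over integers $j\ge0$ is at $j=m-1$. The only ties are with $j=m$ when $c=c_m$, and with $j=m-2$ when $c=c_{m-1}$.

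From now on $m\ge2$, $c\in I_m$ and $\Lambda=\log m$, unless stated otherwise. A network is \textbf{competitive} if $\Theta\le\Theta(\tau_m)$.

\subsection{Effective length of a network}

The \textbf{effective length} $M=D^\sigma$ equals the number of edges when the network is a uniform path. We also need a piecewise linear version of it:
\[
\mu=j+\frac{M^r-j^r}{(j+1)^r-j^r},\qquad j=\lfloor M\rfloor .
\]
Let $\Psi(z)=\log\Gamma(z+2)$, and let $\Phi$ be the linear interpolation of $\Psi$ between integers. By convexity $\Phi\ge\Psi$. If $\vartheta$ is also interpolated linearly, then $\Theta=\Phi(\mu)-H+\vartheta(\mu)$. Hence
\begin{equation}\label{eq:reduce}
\Theta(\tau_m)-\Theta\le H-\Phi(\mu)\le H-\Psi(\mu).
\end{equation}
To exclude a network, it is therefore enough to show that $H<\Phi(\mu)$.

\section{Bounds on mixing and dissipation}\label{sec:bounds}

\subsection{Mixing can be bounded along a single trajectory}

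\begin{lemma}\label{lem:entropy}
For every real $\nu\ge\ell$ there is a $\lambda\in[\log\nu-1,\log(\nu+2)]$ such that
\[
H-\Psi(\nu)\le\E\sum_ix_i\Big(\lambda+x_i-\log\big(i-\tfrac12\big)\Big)-\lambda(\nu-\ell).
\]
\end{lemma}

Dividing the flow can thus raise the entropy, but the benefit falls with the logarithm of the distance from the source.

\begin{proof}
Let $L_v$ be the expected index of $v$ in the trajectory, given that $v$ is visited. Then $\sum_uf_uP_{uv}=f_vL_v$, and $L_{\rm sink}=\ell+1$. Order the nodes so that all edges point forward, and put $F_v=\sum_{u\le v}f_u$. Gibbs' inequality, with the reference distribution $(f_u/F_v)_{u\le v}$, gives $H_v\le\log F_v+\sum_u\mathcal P_v(u)\log(1/f_u)$. Therefore
\begin{equation}\label{eq:gibbs}
H\le\sum_vf_v\log F_v+\sum_uf_u\log(1/f_u)\,R_u,\qquad R_u=\sum_v\frac{P_{uv}}{L_v}.
\end{equation}
Since $\log\Gamma$ is convex and $f_v\le1$, we have $f_v\log F_v\le\log\Gamma(F_v+1)-\log\Gamma(F_v+1-f_v)$. These terms telescope, so the first sum is at most $\Psi(\ell)$.

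To bound $R_u$, fix $u$, and for nodes with $P_{uv}>0$ put $b_v^\pm=f_v(L_v\pm\frac12)/P_{uv}$. Conditioning on the step into $v\ne u$ gives $f_v(L_v-\frac12)=\sum_wT_{wv}f_w(L_w+\frac12)$. Dropping the nodes $w$ with $P_{uw}=0$, we find
\[
P_{uv}b_v^-\ge\sum_wP_{uw}T_{wv}b_w^+,\qquad P_{uv}=\sum_wP_{uw}T_{wv}.
\]
By concavity, $P_{uv}\log b_v^-\ge\sum_wP_{uw}T_{wv}\log b_w^+$. Sum over $v\ne u$, and use $\sum_vT_{wv}=1$ for all $w$ but the sink. Since $1/L_v\le\log(b_v^+/b_v^-)$, the result is
\[
R_u\le\sum_vP_{uv}\log\frac{b_v^+}{b_v^-}\le\log\frac{b^+_{\rm sink}}{b_u^-}=\log\frac{\ell+\frac32}{f_u(L_u-\frac12)} .
\]
Insert this in \eqref{eq:gibbs}, and apply Jensen's inequality to $-\log(L_u-\frac12)$:
\[
H\le\Psi(\ell)+\E\sum_ix_i\Big(\log\big(\ell+\tfrac32\big)+x_i-\log\big(i-\tfrac12\big)\Big).
\]
Finally, let $\lambda$ be the mean of $\Psi'$ over $[\ell,\nu]$, or $\Psi'(\ell)$ if $\nu=\ell$. The standard digamma bounds $\log(z+\frac32)\le\Psi'(z)\le\log(z+2)$ give $\log(\ell+\frac32)\le\lambda\le\log(\nu+2)$. Also $\lambda$ is at least the mean of $\Psi'$ over $[0,\nu]$, which exceeds $\log\nu-1$.
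\end{proof}

We shall sum over $i$ using the midpoint rule for convex functions. For every $Z>0$, with $\log_+=\max(\log,0)$, it gives
\begin{equation}\label{eq:midpoint}
\sum_{i\ge1}\log_+\frac{Z}{i-\frac12}\le Z,\qquad\sum_{i\ge1}\Big(\log_+\frac{Z}{i-\frac12}\Big)^2\le2Z .
\end{equation}

\subsection{Level sets of the pressure sharpen Murray's law}

Murray's law assigns the best conductances to a given flow, but those conductances need not produce that flow. To locate the threshold we have to use the fact that the flow is driven by a pressure. We slice the network into cuts, in the spirit of the Nash-Williams inequality \cite{NW}.

\begin{definition}
A function $W:[0,1]\to[0,1]$ is \textbf{admissible} if $\sum_jW(a_j)\le1$ for every finite probability vector $(a_j)$.
\end{definition}

\begin{lemma}\label{lem:cuts}
If $W$ is admissible, then $M\ge\sum_e\big(q_eW(q_e)\big)^\sigma$.
\end{lemma}

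\begin{proof}
For almost every level between $p_{\rm sink}$ and $p_{\rm source}$, the edges whose end pressures straddle that level carry total flow 1. The sum of $W(q_e)$ over these edges is then at most 1. The pressure drop along $e$ is $q_e/\kappa_e$, so integrating over levels gives $\sum_eW(q_e)q_e/\kappa_e\le D$. Since $\gamma(1-\sigma)=\sigma$, H\"older's inequality yields
\[
\sum_e\big(q_eW(q_e)\big)^\sigma\le\Big(\sum_e\frac{q_eW(q_e)}{\kappa_e}\Big)^\sigma\Big(\sum_e\kappa_e^\gamma\Big)^{1-\sigma}\le D^\sigma.\qedhere
\]
\end{proof}

The choice $W(q)=q$ recovers Murray's law in the form of \cite[Theorem 5.4]{MR}:
\begin{equation}\label{eq:murray}
M\ge\sum_eq_e^{2\sigma}\ge\sum_{v\ne{\rm sink}}f_v^{2\sigma}\ge\ell\ge1 .
\end{equation}
If the flow follows a path of length $m$, the equality case of H\"older's inequality shows that $M=m-1$ only for $\tau_m$. So among networks that are not loopy, uniform paths are strictly best.

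Passing from $M$ to $\mu$ costs only a small change of exponent.

\begin{lemma}\label{lem:round}
Write $M=j+y$ with $j=\lfloor M\rfloor$. Then
\begin{equation}\label{eq:round}
\mu-j\ge y\Big(\frac{j+y}{j+1}\Big)^{r-1}.
\end{equation}
Moreover, $\mu\ge\sum_e(q_eW(q_e))^\beta$ for every admissible $W$ and every $\beta\ge\sigma+1/M$.
\end{lemma}

\begin{proof}
We have $\mu-j=y\int_0^1(j+yz)^{r-1}dz\big/\int_0^1(j+z)^{r-1}dz$, and $(j+yz)/(j+z)\ge(j+y)/(j+1)$. This proves \eqref{eq:round}. By the arithmetic--geometric mean inequality, $(j+y)/(j+1)\ge y^{1/(j+1)}$. Hence $\mu\ge j+y^a$, where $a=\beta/\sigma\ge1+r/M$.

The numbers $y_e=(q_eW(q_e))^\sigma$ lie in $[0,1]$ and have sum at most $j+y$. By convexity, $\sum y_e^a$ does not decrease when mass is moved from a smaller entry to a larger one. Doing so until at most one entry lies in $(0,1)$ shows that $\sum y_e^a\le j+y^a$.
\end{proof}

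\subsection{Competitive networks have effective length of order $m$}

\begin{lemma}\label{lem:local}
For each $\bar\gamma<1$ there is a constant $K$, depending only on $\bar\gamma$, such that every competitive network with $\gamma\le\bar\gamma$ satisfies $m/K\le M\le Km$.
\end{lemma}

\begin{proof}
We have $x_1=0$, and $f(\log(1/f)+\log^2f)=O(f^{2\sigma})$ on $(0,1]$. So Lemma \ref{lem:entropy} with $\nu=\ell$, together with \eqref{eq:murray}, gives $H\le K_1M\log(M+1)$ for some $K_1=K_1(\bar\gamma)\ge1$.

Since $c\le c_{m-1}$ and $r>2$, we have $c(m-1)^r\le\Lambda(m-1)^2/(2m-3)$. A competitive network therefore has $H\ge-\Theta(\tau_m)\ge(\frac12-o(1))m\Lambda$. This gives the lower bound for large $m$, and $M\ge1$ gives it for the remaining $m$.

For the upper bound, suppose that $z=M/m\ge1$. As $\Theta(\tau_m)\le\vartheta(0)=0$, we have $cM^r\le H$. Also $c\ge c_m\ge\log(m+1)/(rm^{r-1})$. Thus $z^{r-1}\le K_1r(1+\log z)$. Since $r^{1/(r-1)}\le2$, it follows that $z\le2K_1(1+\log z)$, which bounds $z$.
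\end{proof}

\section{Loopy networks that outperform paths}\label{sec:loops}

The \textbf{triangular grid} $\mathbb T_n$ has nodes $(a,b)\in\{0,\dots,n-1\}^2$, joined when they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. The source is $(0,0)$ and the sink is $(n-1,n-1)$. The nodes with $a+b=d$ form a path, which we call level $d$.

Start at an end of level $d\le n-1$, and sweep the higher levels in alternating directions. Stop at any time, and then go to the sink by steps that raise the level. Stopping one node later lengthens the result by 0 or 1. So this \textbf{tail} can have any number of further nodes from $2n-2-d$ to $n^2-\binom{d+2}2$. In particular, $\mathbb T_n$ contains paths of every length from $2n-1$ to $n^2$.

In this section $3n\le m\le n^2$ and $m$ is large. If $d=o(\sqrt m)$, a tail with exactly $m-\binom{d+2}2$ further nodes is then available.

We record two formulas. First, suppose that conductances have material cost $C_0$ and dissipation $D_0$. After rescaling to unit cost, they have effective length $M=C_0^{1-\sigma}D_0^\sigma$. Second, since $c\in I_m$, the mean and intermediate value theorems give a $z\in[m-2,m]$ with $crz^{r-1}=\Lambda$. Hence
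\begin{equation}\label{eq:linear}
cM^r-c(m-1)^r=\Lambda(M-m+1)+O(r\Lambda\Delta^2/m),\qquad\Delta=|M-m|+2,
\end{equation}
whenever $r\Delta\le m$.

\subsection{A weak bypass}

Nodes near the source have low entropy, so little is lost if some fluid skips them. Skipping them lowers the dissipation to first order, and harms the mixing downstream only to second order.

\begin{lemma}\label{lem:bypass}
Let $\gamma\ge1/\Lambda$, and let $k$ be even with $2\le k\le\min(m^\sigma/e,\,m^{1/5})$. Then there is a network on $\mathbb T_n$ with
\[
\Theta(\tau_m)-\Theta\ge\frac{2k}{\Lambda}\big(1-O(1/\Lambda)\big)-\Lambda-O(1),
\]
where the implied constants are absolute.
\end{lemma}

\begin{proof}
Let $d=k/2$. Traverse the triangle $a+b\le d$ row by row in alternating directions, beginning with $(0,0),\dots,(d,0),(d-1,1),\dots,(0,1)$ and ending at $(0,d)$. Add a tail to obtain a path with nodes $1,\dots,m$. Node $k+1$ is $(0,1)$, which is adjacent to the source.

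Put $\epsilon=2/\Lambda$. Give each path edge conductance 1, and give the edge from node 1 to node $k+1$ conductance $\epsilon/(k(1-\epsilon))\le1$. This bypass carries flow $\epsilon$. We have $C_0\le m$ and $D_0=m-1-k\epsilon$, so
\[
M\le(1-\sigma)C_0+\sigma D_0\le m-\sigma k\epsilon .
\]
For $2\le v\le k$ we have $f_v=1-\epsilon$ and $H_v=\log v$. For $v>k$, the distribution $\mathcal P_v$ is proportional to $k-1$ weights equal to $1-\epsilon$ and $v-k+1$ weights equal to 1. Their sum is $L_v=v-(k-1)\epsilon\ge(1-\epsilon)v$. Using $\log L_v\ge\log v-(v-L_v)/L_v$, we obtain
\[
H_v\ge\log v-\frac{(k-1)\big(\epsilon+(1-\epsilon)\log(1-\epsilon)\big)}{L_v}\ge\log v-(1+O(\epsilon))\frac{k\epsilon^2}{2v}.
\]
Thus $H\ge\log m!-\epsilon\log k!-\frac12(1+O(\epsilon))k\epsilon^2\Lambda$. Stirling's formula and \eqref{eq:linear} now give
\[
\Theta(\tau_m)-\Theta\ge k\epsilon(\sigma\Lambda-\log k+1)-\tfrac12(1+O(\epsilon))k\epsilon^2\Lambda-\Lambda-O(1).
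\]
Since $\sigma\Lambda-\log k\ge1$, the lemma follows.
\end{proof}

\subsection{An even fork}

A \textbf{fork} consists of two strands, each with $k$ interior nodes, that leave the source and then merge into one path. Let $m'$ be the number of nodes on either trajectory. Give the strand edges conductance $2^{2\sigma-2}$ and the other edges conductance 1. Each strand carries flow $\frac12$, and $C_0=D_0$. Direct computation gives
\begin{equation}\label{eq:fork}
M=m'-1+(k+1)(2^{1-2\sigma}-1),\qquad H=\log m'!+k\log2\sum_{v=k+2}^{m'}\frac1v .
\end{equation}

\begin{lemma}\label{lem:fork}
Fix $\gamma$, and let $k=d^2=o(m)$ with $d$ a positive integer. Then there is a network on $\mathbb T_n$ with
\[
\Theta(\tau_m)-\Theta\ge k\Big(\log2\,\log\frac m{k+2}-(2^{1-2\sigma}-1)\Lambda\Big)-O\Big(\Lambda+\frac{\Lambda k^2}m\Big).
\]
\end{lemma}

\begin{proof}
The nodes with $a>b$ in levels $1,\dots,2d-1$ number $d^2$. Consecutive half-levels have adjacent inner ends and adjacent outer ends. So we can sweep them in alternating directions, from $(1,0)$ to $(d,d-1)$. This strand and its mirror image merge at $(d,d)$. Continue along level $2d$ to $(2d,0)$, and add a tail with $m-\binom{2d+2}2$ nodes. Then $m'=m+O(k)$, so $\log m'!=\log m!+(m'-m)\Lambda+O(k^2/m)$. Substitute in \eqref{eq:fork} and \eqref{eq:linear}. The terms $(m'-m)\Lambda$ cancel, leaving the stated bound.
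\end{proof}

\section{Optimal networks are exactly paths below a sharp threshold}\label{sec:main}

Define
\[
\gamma_*(m)=\frac{2\log\log m+1-\log2}{\log m},\qquad\text{so that}\qquad m^{\gamma_*(m)}=\frac e2\log^2m .
\]

\begin{theorem}\label{thm:main}
\emph{(a)} There are numbers $\gamma_c(m)\in(0,1]$, $m\ge2$, with
\[
\gamma_c(m)=\gamma_*(m)+o(1/\log m),
\]
that have the following property. Let $G$ be any ambient network with a source--sink path of length $m$, let $0<\gamma<\gamma_c(m)$, and let $c\in I_m$. Then the optimal networks are exactly the uniform paths $\tau_m$, together with any $\tau_{m+1}$ in $G$ if $c=c_m$, and any $\tau_{m-1}$ in $G$ if $c=c_{m-1}$.

\emph{(b)} For each $\eta>0$ there is an $m_0$ with the following property. If $m\ge m_0$, $3n\le m\le n^2$, $c\in I_m$ and $\gamma_*(m)+\eta/\log m\le\gamma<1$, then every optimal network on $\mathbb T_n$ is loopy.
\end{theorem}

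Near the threshold, each division of the flow costs about one extra edge. The proof shows that the available gain cannot pay for two divisions. It then shows that one division gains no more than the bypass of Lemma \ref{lem:bypass}.

\begin{proof}
In (b) we have $m^\sigma\ge(1-o(1))e^{\eta}\frac e2\Lambda^2$. So Lemma \ref{lem:bypass} applies with $k\sim\frac12e^{\eta/2}\Lambda^2$. It gives a network with $\Theta(\tau_m)-\Theta\ge(e^{\eta/2}-1-o(1))\Lambda>0$, which beats every path. This proves (b).

For (a), let $\gamma_c(m)$ be the largest number in $[0,1]$ that has the stated property. Part (b), with $n=\lceil\sqrt m\,\rceil$, gives the asymptotic upper bound on $\gamma_c(m)$. We have already optimized over networks that are not loopy. So the property holds at any $\gamma$ for which no loopy network is competitive. For fixed $m$ and small $\gamma$, this follows from \eqref{eq:reduce}, Lemma \ref{lem:local} and Lemma \ref{lem:bounded} in Appendix \ref{app:bounded}. Hence $\gamma_c(m)>0$.

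It remains to fix $\eta>0$ and show that no loopy network is competitive when $m$ is large and $\gamma\le\gamma_*(m)-\eta/\Lambda$. Suppose that one is. All estimates below are uniform in $G$, $\gamma$, $c$ and the network.

\medskip\noindent\emph{Step 1: the gain must pay for the side edges.}
The function $W(q)=3q^2-2q^3$ is admissible, because $W(a_j)$ is the probability that $j$ is the majority value in three independent draws from $(a_j)$. Put
\[
\beta=\gamma_*(m)-\frac{\eta}{2\Lambda},\qquad h(q)=\big(qW(q)\big)^\beta=q^{3\beta}(3-2q)^\beta .
\]
Lemma \ref{lem:local} gives $\beta\ge\sigma+1/M$. So $\mu\ge\sum_eh(q_e)\ge\ell$ by Lemma \ref{lem:round}. We apply Lemma \ref{lem:entropy} with $\nu=\mu$. Then $\lambda=\Lambda+O(1)$, and
\begin{equation}\label{eq:Z}
Z:=e^{\beta\lambda}=(1+o(1))\,e^{-\eta/2}\,\frac e2\Lambda^2 .
\end{equation}

At each node other than the sink, choose one outgoing edge of largest flow. Call all other edges \textbf{side edges}. Let their flows be $\epsilon_1\ge\epsilon_2\ge\cdots$, and put $\Sigma=\sum_j\epsilon_j^{3\beta}$. Then $\epsilon_1\le\frac12$, and $\Sigma>0$ because the network is loopy. Both $h(q)/q^{3\beta}$ and $h(q)/q$ decrease. So for $0<b\le a$ with $a+b\le1$,
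\[
h(a+b)\le h(a)(1+b/a)^{3\beta}\le h(a)+3\beta\,b\,h(a)/a\le h(a)+3\beta h(b).
\]
At each node, add the side edges one at a time to the chosen edge. Since $h(q)\ge q^{3\beta}$, this gives
\begin{equation}\label{eq:side}
\mu-\ell\ge\sum_e\big(h(q_e)-q_e\big)\ge\sum_v\big(h(f_v)-f_v\big)+(1-3\beta)\Sigma .
\end{equation}

Write $q=e^{-x}$. The function $-\log W(q)$ is at most $2x$. It is also at most $3x^2$, since it vanishes at $x=0$ and its derivative in $x$ is $6(1-q)/(3-2q)\le6x$. Hence $u=\log(h(q)/q)$ satisfies both $u\ge(1-3\beta)x\ge0$ and $u\ge(1-\beta)x-3\beta x^2$. Therefore
\[
h(q)/q-1\ge u+\tfrac12u^2\ge(1-\beta)x+\big(\tfrac12-6\beta\big)x^2 .
\]
Combine this with \eqref{eq:side} and Lemma \ref{lem:entropy}. Since $H-\Psi(\mu)\ge0$ by \eqref{eq:reduce}, we obtain
\begin{equation}\label{eq:key}
\lambda(1-3\beta)\Sigma\le\E\sum_ig_i(x_i),\qquad g_i(x)=\big(a_ix-\tfrac12\lambda'x^2\big)_+,
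\end{equation}
where $a_i=\log_+\big(Z/(i-\frac12)\big)$ and $\lambda'=\lambda(1-12\beta)-2\sim\Lambda$. On $[0,\infty)$ the function $g_i$ has Lipschitz constant $a_i$. It vanishes at $0$, and also for $x\ge\log\frac32$, because $a_i=O(\log\Lambda)$.

\medskip\noindent\emph{Step 2: at most one side edge matters.}
We have $g_i\le a_i^2/(2\lambda')$. So \eqref{eq:midpoint} bounds the right side of \eqref{eq:key} by $Z/\lambda'$. By \eqref{eq:Z}, $\Sigma\le e/2+o(1)<\frac32$. If there is a second side edge, it follows that $\epsilon_2^{3\beta}\le\frac34$. In any case
\[
\zeta:=\sum_{j\ge2}\epsilon_j\le2\big(\tfrac34\big)^{1/(3\beta)}=o(1/Z),
\]
where we used $\epsilon_j\le\epsilon_2^{1-3\beta}\epsilon_j^{3\beta}$ and $1/\beta\sim\Lambda/(2\log\Lambda)$.

\medskip\noindent\emph{Step 3: one side edge cannot be paid for.}
Outside an event of probability at most $\zeta$, the trajectory uses no side edge except possibly the first. It is then determined by whether it uses that edge, which it does with probability $\epsilon_1$. Consequently every $f_v$ is within $\zeta$ of one of $0$, $\epsilon_1$, $1-\epsilon_1$ and $1$.

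In the first two cases $f_v\le\frac23$, so $g_i(\log(1/f_v))=0$. If $f_v>\frac23$, then $\log(1/f_v)$ is within $2\zeta$ of $0$ or of $\xi=-\log(1-\epsilon_1)$. So $g_i(x_i)\le g_i(\xi)+2\zeta a_i$ always. By \eqref{eq:midpoint},
\[
\sum_ig_i(\xi)=\xi\sum_i\log_+\frac{Ze^{-\lambda'\xi/2}}{i-\frac12}\le Z\xi e^{-\lambda'\xi/2}\le\frac{2Z}{e\lambda'},
\qquad\sum_i2\zeta a_i\le2\zeta Z=o(1).
\]
Now \eqref{eq:Z} and \eqref{eq:key} give $\Sigma\le e^{-\eta/2}+o(1)\le e^{-\eta/3}$.

\medskip\noindent\emph{Step 4: very weak side edges cannot be paid for.}
We now know that $\epsilon_1\le e^{-\eta/(9\beta)}$. Hence
\[
\zeta_0:=\sum_{j\ge1}\epsilon_j\le\epsilon_1^{1-3\beta}\Sigma=o(\Sigma/Z).
\]
With probability at least $1-\zeta_0$ the trajectory uses no side edge. So every $f_v$ is within $\zeta_0$ of $0$ or $1$, and $g_i(x_i)\le2\zeta_0a_i$. The right side of \eqref{eq:key} is then at most $2\zeta_0Z=o(\Sigma)$. This contradicts \eqref{eq:key}, since $\Sigma>0$.
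\end{proof}

On a grid, the theorem covers all values of $c$ at once.

\begin{corollary}\label{cor:grid}
Let $n\ge2$ and $N=n^2$. If $\gamma<\min_{2n-1\le m\le N}\gamma_c(m)$, then for every $c>0$ all optimal networks on $\mathbb T_n$ are uniform paths. As $n\to\infty$, this minimum equals $\gamma_*(N)+o(1/\log N)$. For any $\eta>0$ and all large $n$, the conclusion fails when $\gamma_*(N)+\eta/\log N\le\gamma<1$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main}(a) covers $c_N\le c\le c_{2n-2}$. By \eqref{eq:murray}, $\tau_{2n-1}$ minimizes $D$, so raising $c$ above $c_{2n-2}$ creates no new optimum. Likewise $\tau_N$ maximizes $H$, so lowering $c$ below $c_N$ creates none. The asymptotic formula holds because $\gamma_*(m)-\eta/\log m$ is eventually decreasing, for each $\eta$. The last statement is Theorem \ref{thm:main}(b) with $m=N$.
\end{proof}

\section{At fixed $\gamma$ the flow divides near the source}\label{sec:fan}

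We measure the division of the flow by
\[
S=\sum_vf_v\log(1/f_v)=\sum_i\E x_i,
\]
which vanishes on paths. Define
\begin{equation}\label{eq:theta}
\rho=\min\Big\{1-\sigma,\ \frac{2^{1-2\sigma}-1}{\log2}\Big\},\qquad\theta=1-\rho\in(0,1).
\end{equation}
The second entry minus the first is strictly decreasing in $\sigma$. It is positive at $\sigma=0$ and negative at $\sigma=\frac15$. So the two entries cross once, at a value $\gamma_1\approx0.21$ of $\gamma$, and $\theta=\sigma<\frac15$ for $\gamma<\gamma_1$. Put $\omega=\log m$ if $\gamma<\gamma_1$, and $\omega=1$ otherwise.

\begin{theorem}\label{thm:fan}
Fix $\gamma\in(0,1)$. Let $m$ be sufficiently large, $3n\le m\le n^2$ and $c\in I_m$. Then every optimal network on $\mathbb T_n$ satisfies
\[
\Theta(\tau_m)-\Theta\asymp\frac{m^\theta}\omega,\qquad S\asymp\frac{m^\theta}\omega,\qquad
\sum_{i\notin[m^\theta/R,\;Rm^\theta]}\E x_i=O\Big(\frac S{\log R}\Big)\quad\text{for all }R\ge2 .
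\]
The implied constants depend only on $\gamma$.
\end{theorem}

\begin{proof}
Let $U=m^\theta/\omega$. Use Lemma \ref{lem:bypass} if $\gamma<\gamma_1$ and Lemma \ref{lem:fork} otherwise, in both cases with $k\sim m^\theta/e$. This shows that an optimal network has $\Theta(\tau_m)-\Theta\ge2\delta U$, for some $\delta=\delta(\gamma)>0$.

Let $S_2=\E\sum_ix_i^2$. Lemma \ref{lem:weight} in Appendix \ref{app:weight} supplies an admissible $W$ with
\[
(qW(q))^\sigma=q\big(1+\rho\log(1/q)+b\log^2q\big),
\]
where $b>0$ if $\gamma<\gamma_1$, and $b=0$ otherwise. An edge leaving $v$ has $q_e\le f_v$. So Lemma \ref{lem:cuts} and \eqref{eq:murray} give, respectively,
\[
M-\ell\ge\rho S+bS_2,\qquad M-\ell\ge\tfrac12(1-2\sigma)^2S_2 .
\]
Apply Lemma \ref{lem:entropy} with $\nu=M$. By Lemma \ref{lem:local}, $\lambda=\Lambda+O(1)$. Multiply the two inequalities above by $\lambda-K$ and $K$ respectively, where $K=4/(1-2\sigma)^2$, and add them to bound $\lambda(M-\ell)$ from below. Since $\Psi(\mu)=\Psi(M)+O(\Lambda)$, inequality \eqref{eq:reduce} becomes
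\begin{equation}\label{eq:fankey}
\Theta(\tau_m)-\Theta\le\E\sum_i\big(y_ix_i-2\omega'x_i^2\big)+O(\Lambda),\qquad y_i=\log\frac Z{i-\frac12}.
\end{equation}
Here $Z=e^{\theta\lambda+K\rho}\asymp m^\theta$ and $2\omega'=1+(\lambda-K)b\asymp\omega$. As $\Lambda=o(U)$, the expectation in \eqref{eq:fankey} is at least $\delta U$.

By \eqref{eq:midpoint}, $\sum_i\big((y_i)_+x_i-\omega'x_i^2\big)\le Z/(2\omega')=O(U)$. So \eqref{eq:fankey} gives $\Theta(\tau_m)-\Theta=O(U)$, and also
\[
\sum_i(-y_i)_+\,\E x_i+\omega'S_2=O(U).
\]
The first term shows that $\sum_{i>Rm^\theta}\E x_i=O(U/\log R)$ once $R$ exceeds a constant. The second gives $S_2=O(U^2/m^\theta)$. By Cauchy--Schwarz, $\sum_{i\le j}\E x_i=O\big(U\sqrt{j/m^\theta}\,\big)$ for all $j$. Together these prove $S=O(U)$, and they prove the last claim with $U$ in place of $S$.

Finally, for any $A>0$, Cauchy--Schwarz and \eqref{eq:midpoint} give
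\[
\delta U\le\sum_i(y_i)_+\,\E x_i\le AS+\Big(S_2\sum_i(y_i-A)_+^2\Big)^{1/2}\le AS+O(e^{-A/2}U).
\]
Taking $A$ to be a large constant shows that $U=O(S)$.
\end{proof}

\section{Discussion}

With one source and one sink, the loss of loops seen in the simulations of \cite{MR} reflects a real transition: below a positive value of $\gamma$, no weak edges survive. The transition point depends on size, however, and tends to zero as the network grows. The values $\gamma=\frac14$ and $\gamma=\frac12$ describe vessels whose upkeep is proportional to surface area and to volume. At these values, Theorem \ref{thm:fan} gives loops on large grids, with $\theta\approx0.256$ and $\theta\approx0.625$. Fans lie near the source because divided flow there benefits every node downstream. The benefit at step $i$ scales like $\log(m/i)$, while the price scales like $\rho\log m$, and the two balance at $i\asymp m^\theta$.

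Dependence on size is visible on small grids too. On $\mathbb T_7$, take the strands $(1,0),(2,0)$ and $(0,1),(0,2)$, merge them at $(1,1)$, and continue through $(2,1),(3,0)$ and a tail of 34 nodes. This is a fork with $k=2$ and $m'=40$. At $\gamma=0.45$, formula \eqref{eq:fork} gives $H>\log40!+3.38$ and $M<39.903$. For $c=c_{40}$, convexity bounds the extra dissipation cost by $0.903\log41<3.36$. So at the exponent for which the $5\times5$ simulations gave only paths, the $7\times7$ grid already has a loopy optimum.

Our results have several limits. The formula for $\gamma_c(m)$ is asymptotic and should not be used for small grids. For small $m$ we prove positivity by compactness, so we obtain no numerical value. We do not show, for a fixed $m$, that loops persist at every $\gamma>\gamma_c(m)$. The asymptotic results on loops assume $m\ge3n$, which leaves room to lengthen the path. Theorem \ref{thm:fan} weights nodes by their flow, and does not exclude a smaller amount of division far downstream. Networks with several sources and sinks remain to be understood.

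\appendix

\section{Networks of bounded effective length}\label{app:bounded}

The following lemma uses a division into strong and weak parts, as in \cite[Section 5.3]{MR}. We compare what the weak part gains with what it costs, and so remove it entirely.

\begin{lemma}\label{lem:bounded}
For each positive integer $J$ there is a $\gamma_0>0$ such that, for $\gamma<\gamma_0$, every loopy network with $M\le J$, on any ambient network, has $H<\Phi(\mu)$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of loopy networks with $\gamma\to0$, $M\le J$ and $H\ge\Phi(\mu)$. By \eqref{eq:murray}, the $i$th largest edge flow is at most $(J/i)^{1/(2\sigma)}$. So all flows beyond the $2J$ largest tend uniformly to zero. Pass to a subsequence along which the (at most) $2J$ largest flows converge and lie on a fixed directed graph, with marked source and sink.

Call an edge strong if its flow has a positive limit, and call a node strong if it meets a strong edge. All other edges and nodes are weak. Let $k$ be the number of strong edges, let $w\to0$ be the largest weak flow (zero if there is none), and put $Y=\sum_{\rm weak}q_e^{2\sigma}\le J$. For each fixed $a>0$, eventually
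\begin{equation}\label{eq:weak}
\sum_{\rm weak}q_e^a\le w^{a-2\sigma}Y\to0 .
\end{equation}
So the strong flows converge to an acyclic unit flow $q^\infty$. It is the physical flow for suitable conductances, as one sees by choosing any pressures that decrease along its edges.

We claim that $H\to H(q^\infty)$. For strong $u$ and $v$, the probabilities $\mathcal P_v(u)$ converge to those of $q^\infty$, by \eqref{eq:weak} with $a=1$. For the other pairs, use $\mathcal P_v(u)\le f_u/f_v$ and $z\log(1/z)\le\sqrt z$ to get $-f_v\mathcal P_v(u)\log\mathcal P_v(u)\le\sqrt{f_uf_v}$. These terms have sum tending to zero, by \eqref{eq:weak} with $a=\frac12$. This proves the claim.

Suppose that $q^\infty$ is not a path. It then has at most $k$ nodes, so $H(q^\infty)<\log k!$ by \cite[Theorem 5.2]{MR}. But \eqref{eq:murray} gives $\liminf M\ge k$. So eventually $\Phi(\mu)\ge\Phi(k-1)=\log k!$, a contradiction.

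Hence $q^\infty$ is a path, and $w>0$ because the networks are loopy. Put $\epsilon=\sum_{\rm weak}q_e$, which is $o(Y)$ by \eqref{eq:weak}. Every strong edge and node carries at least $1-\epsilon$, and $\ell\le k+\epsilon$. Apply Lemma \ref{lem:entropy} with $\nu=\ell$. Each strong node contributes $O(\epsilon)$, and each weak node contributes $O(f_v^{0.9})$. Therefore
\begin{equation}\label{eq:weakgain}
H\le\Phi(k)+O(w^{0.8}Y).
\end{equation}
Since $H\ge\Phi(\mu)$, eventually $M<k+1$. On the other hand, \eqref{eq:murray} gives $M\ge k(1-\epsilon)^{2\sigma}+Y$. So $y=M-k$ satisfies $(1-o(\sigma))Y\le y<1$.

If $k\ge2$, then $(k+y)/(k+1)\ge(2+y)/3\ge y^{1/3}$, and $Y\ge w^{2\sigma}$. If $k=1$, then at least $w$ of the flow avoids the strong edge. It leaves the source and enters the sink through disjoint sets of weak edges, so $Y\ge2w^{2\sigma}$. In that case $(1+y)/2=\frac14+\frac14+\frac y2\ge(27y/32)^{1/3}\ge w^{2\sigma/3}$. In both cases $(k+y)/(k+1)\ge(1-o(\sigma))w^{2\sigma/3}$, and \eqref{eq:round} yields
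\[
\Phi(\mu)-\Phi(k)\ge\mu-k\ge(1-o(1))\,w^{2/3}Y .
\]
As $w\to0$, this and \eqref{eq:weakgain} give $H<\Phi(\mu)$, a contradiction.
\end{proof}

\section{An admissible function for fixed $\gamma$}\label{app:weight}

\begin{lemma}\label{lem:weight}
Let $\rho$ be as in \eqref{eq:theta}. For $b\ge0$ put $W_b(0)=0$ and
\[
W_b(q)=q^{r-1}(1+\rho x+bx^2)^r,\qquad x=\log(1/q).
\]
Then $W_0$ is admissible. If $\gamma<\gamma_1$, so is $W_b$ for all sufficiently small $b>0$.
\end{lemma}

\begin{proof}
Write $W=W_0$. The function $\sigma\log(W(q)/q)=\log(1+\rho x)-(1-2\sigma)x$ is concave in $x$. It vanishes at $0$, and it is nonpositive at $\log2$ by \eqref{eq:theta}. So $W(q)/q$ is nondecreasing on $(0,\frac12]$, and $2W(\frac12)\le1$. Given a probability vector, put $\epsilon=\min(\frac12,1-\max_ja_j)$. Then
\[
\sum_jW(a_j)\le F(\epsilon),\qquad F(q):=W(q)+W(1-q).
\]
We have $F(0)=1$ and $F(\frac12)\le1$. We show that $F<1$ on $(0,\frac12)$.

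Differentiation gives
\[
W'(q)=(r-1)\rho^rq^{r-2}(A+x)^{r-1}(B+x),\qquad A=\frac1\rho,\quad B=\frac1\rho-\frac1{1-\sigma}\ge0 .
\]
Write $q=1/(1+e^t)$ with $t>0$. Then
\[
\log\frac{W'(q)}{W'(1-q)}=-(r-2)t+(r-1)J_A(t)+J_B(t),\qquad J_a(t)=\log\frac{a-\log q}{a-\log(1-q)} .
\]
For $a\ge0$ we have $J_a'(t)=\phi(q)+\phi(1-q)$, where $\phi(q)=(1-q)/(a+x)$. On $(0,1)$,
\[
\phi''(q)=\frac{2(1-q)-(1+q)(a+x)}{q^2(a+x)^3}<0,
\]
because $x>2(1-q)/(1+q)$. So $\phi(q)+\phi(1-q)$ increases strictly on $(0,\frac12)$, and $J_a$ is strictly concave in $t$.

It follows that $\log(W'(q)/W'(1-q))$ is strictly concave in $t$, and it vanishes at $t=0$. Thus, as $q$ increases from $0$ to $\frac12$, the derivative $F'$ is first negative and then positive, where either phase may be absent. Hence $F<\max(F(0),F(\frac12))=1$ on $(0,\frac12)$, and $W$ is admissible.

Now let $\gamma<\gamma_1$. Then $\rho=1-\sigma$, $F(\frac12)<1$ and $r>5$. As $q\to0$ we have $W(q)=O(q^3)$ and $W(1-q)=1-\frac12r\rho^2q^2+O(q^3)$. So $F(q)\le1-\delta q^2$ on $[0,\frac12]$, for some $\delta>0$. For $0\le b\le1$, the mean value theorem gives
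\[
W_b(q)-W(q)\le rb\,x^2q^{r-1}(1+x+x^2)^{r-1}\le Kb\min(q,1-q)^2,
\]
with $K=K(\gamma)$. Since $\sum_j\min(a_j,1-a_j)^2\le2\epsilon^2$, we conclude that $\sum_jW_b(a_j)\le1-(\delta-2Kb)\epsilon^2$. This is at most 1 for small $b$.
\end{proof}

\end{document}
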